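# THE PRICE OF ISOTONIZING BEFORE SMOOTHING

Claude

*Autonomous unpublished manuscript*

Mukerjee's monotone estimator applies a kernel smoother to the isotonic regression instead of the raw data. We ask how much the isotonizing step can cost. For i.i.d. normal errors and the rectangular kernel, it multiplies the mean squared error about the smoothed regression function by at most $3/2$, and the mean squared error about the regression function itself by at most $2.3428\ldots$. This holds for every sample size, design, bandwidth and nondecreasing regression function, and both constants are best possible. For a log-concave kernel and a regular random design, the added bias is asymptotically at most $4/3$ standard deviations of the kernel estimator, and $4/3$ is best possible over such kernels. The bounds remain valid asymptotically for i.i.d. errors with finite variance.

*Key words and phrases.* Isotonic regression, kernel smoothing, concave majorant, reflection principle, sharp inequality.

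**1. Introduction.** Let $x_1<\dots<x_n$ be observation points and let $Y_i=\theta_i+\varepsilon_i$, where $\theta_i=m(x_i)$, $m$ is nondecreasing, and the errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$. Random observation points are assumed independent of the errors, and probabilities and moments are then conditional on them. The isotonic regression of $y\in\mathbb R^n$ is

$$y_i^*=\max_{s\le i}\min_{t\ge i}\frac{y_s+\dots+y_t}{t-s+1}. \tag{1.1}$$

Mukerjee (1988) proposed replacing $Y$ by $Y^*$ in the Nadaraya–Watson estimator. The result is monotone when the kernel is log-concave, and Pinelis (2020) showed that no other kernels guarantee this. Our question is how much accuracy can be lost by the replacement.

Asymptotic theory suggests that none is lost. Mukerjee proved that, with the rectangular kernel, the two estimators have the same normal limit at a point where $m$ increases fast enough on both sides. Mammen (1991) obtained higher-order expansions, and Durot and Lopuhaä (2014) bounded the uniform distance between convolution versions of the two estimators. The last two papers require a derivative bounded away from $0$. On flat stretches, isotonic estimators have nonnormal limits given by concave majorants; see Carolan and Dykstra (1999) and Jankowski (2014) for the case of densities.

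Less is known for finite samples. Under normality, Lee (1981) proved that $Y_i^*$ has no larger mean squared error than $Y_i$, and Kelly (1989) strengthened this to a stochastic ordering. These theorems settle the case of a window containing one observation. They do not extend to all linear combinations: Fernández, Rueda and Salvador (1999) found contrasts for which the restricted estimator is worse. Yang and Barber (2019) control the errors of all window averages at once, up to a factor of order $(\log n)^{1/2}$. For one window, a bound with an unspecified constant follows from maximal inequalities. We know of no sharp bound for general windows.

In this paper we obtain the following results.

(i) For normal errors and the rectangular kernel we find the sharp bounds on the bias, the mean squared error and each tail probability. They hold for all $n$ and all nondecreasing $m$ (Theorem 3.3).

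(ii) All these bounds are approached by the single function $m(x)=\min(x,1/2)$, near the start of its plateau, at the usual bandwidths (Theorem 3.5).

(iii) For normal errors, log-concave kernels and a regular random design, the sharp asymptotic bound on the added bias is $4/3$ standard deviations. The counterpart of the constant $3/2$ lies between $2.14$ and $3\pi/4=2.356\ldots$; we do not determine it exactly (Theorem 4.3).

(iv) The upper bounds and (ii) hold asymptotically for every error distribution with finite variance (Theorem 5.1).

The two tails of the error are largest for different regression functions. Adding their worst cases gives the constant $3$, and the main work is to reduce this to $3/2$.

**2. The estimator.** Let $k$ be a log-concave density, let $b>0$, and fix a point $x$ at which the weights

$$w_i=k[(x-x_i)/b]\Big/\sum_{j=1}^n k[(x-x_j)/b]$$

are defined. Put

$$m_n(x)=\sum w_iY_i^*,\qquad \hat m_n(x)=\sum w_iY_i,\qquad \bar m_n(x)=\sum w_i\theta_i .$$

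Thus $m_n$ is Mukerjee's estimator, and $\hat m_n$ is the ordinary kernel estimator, which has mean $\bar m_n(x)$ and variance $v_n=\sigma^2\sum w_i^2$. We study

$$Z=[m_n(x)-\bar m_n(x)]/v_n^{1/2}. \tag{2.1}$$

The same expression with $\hat m_n$ in place of $m_n$ has mean $0$ and second moment $1$. For an interval of indices $I=\{a+1,\dots,a+N\}$ write

$$e_I=\sum_{i\in I}(Y_i^*-\theta_i).$$

We use three standard facts; see Barlow, Bartholomew, Bremner and Brunk (1972) and Meyer and Woodroofe (2000).

(a) The partial sums of $y^*$ are the values of the greatest convex minorant (GCM) of the partial sums of $y$.

(b) The map $y\mapsto y^*$ is continuous and piecewise linear. At almost every $y$ its Jacobian is the orthogonal projection $P$ that averages over the level sets, or *blocks*, of $y^*$.

(c) Let $y^\circ$ be obtained by isotonizing separately on $\{1,\dots,a\}$ and on $\{a+1,\dots,n\}$, and let $P^\circ$ be the Jacobian of this map. By (1.1), $y_i^\circ\le y_i^*$ for $i>a$. The blocks of $P^\circ$ refine those of $P$, because a vertex of a GCM remains a vertex when other points are deleted.

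Define $e_I^\circ$ like $e_I$, with $Y^\circ$ in place of $Y^*$. The cut is always made at the left end of $I$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Part (i) of the next theorem is the Gaussian covariance identity [Houdré and Pérez-Abreu (1995)]. Part (ii) is a form of the Gaussian isoperimetric inequality [Borell (1975)].

THEOREM 2.1. *Let $\varepsilon,\varepsilon'$ be independent standard normal vectors and let $F,G$ be Lipschitz functions.*

(i) *We have*
$$\operatorname{Cov}(F(\varepsilon),G(\varepsilon))=\int_0^1E\big\langle\nabla F(\varepsilon),\nabla G\big(u\varepsilon+(1-u^2)^{1/2}\varepsilon'\big)\big\rangle\,du .$$

(ii) *If $F$ is $1$-Lipschitz, then $F(\varepsilon)$ is distributed as $T(U)$, where $U$ is standard normal and $T$ is nondecreasing and $1$-Lipschitz.*

The gradient of $\sum w_iy_i^*$ is $Pw$, and $\|Pw\|\le\|w\|$. So for normal errors (i) gives

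$$\operatorname{Var}Z\le1. \tag{2.2}$$

Any loss from isotonizing therefore comes from bias.

LEMMA 2.2. *If $X\ge0$ is a $1$-Lipschitz function of a standard normal vector, then $\operatorname{Var}X\le\sqrt2\,EX$.*

PROOF. Write $X=T(U)$ in distribution, with $0\le T'\le1$ and $T\ge0$. Let $r(u)=E(U-u\mid U>u)=\int_u^\infty\bar\Phi/\bar\Phi(u)$. Then $EX\ge\int T'\bar\Phi$, and

$$\operatorname{Var}X=2\iint_{u<z}T'(u)T'(z)\Phi(u)\bar\Phi(z)\,dz\,du\le2\int T'(u)\bar\Phi(u)\,\Phi(u)r(u)\,du .$$

It suffices to show that $\Phi r\le2^{-1/2}=0.707\ldots$. The function $r$ is decreasing, with $r(0)<0.798$ and $r(1)<0.53$. This settles $u\ge1$. On $[0,1]$ we have $\Phi r\le\Phi(1)r(0)<0.68$. For $u\le0$ we have $u+r(u)=E(U\mid U>u)\le r(0)$ and $\Phi(u)\le\frac12e^{-u^2/2}$. Hence $\Phi r\le[r(0)+e^{-1/2}]/2<0.703$. □

Let $B$ be a standard Brownian motion and let $K$ be the least concave majorant of $-B$ on $[0,\infty)$. Then $K$ is nondecreasing, and $K(s)$ is distributed as $s^{1/2}K(1)$. The law of $K(1)$ is known [Groeneboom (1983), Carolan and Dykstra (2001)]; we include a short derivation.

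LEMMA 2.3. *$K(1)$ has density $4t\bar\Phi(t)$ on $t>0$. Thus*

$$H(t):=P\{K(1)>t\}=2t\phi(t)+2(1-t^2)\bar\Phi(t),\qquad \kappa:=EK(1)=\frac{8}{3\sqrt{2\pi}},\qquad EK(1)^2=\frac32 .$$

PROOF. We have $K(1)\le t$ exactly when some line through $(1,t)$ lies above $-B$. Condition on $-B(1)=t-d$ with $d>0$. Let $p$ be the least slope for which the line lies above the path on $[1,\infty)$. Let $q$ be the least intercept at $0$ for which it lies above the path on $[0,1]$. By the line-crossing formulas for Brownian motion and the Brownian bridge, $p$ and $q$ are independent exponential variables with rate $2d$. A suitable line exists exactly when $p+q\le t$. Therefore

$$H(t)=\bar\Phi(t)+\int_0^\infty\phi(t-d)(1+2td)e^{-2td}\,dd .$$

Since $\phi(t-d)e^{-2td}=\phi(t+d)$, this is the stated expression. Differentiation and integration give the rest. □

**3. The rectangular kernel.** In this section and the next the errors are normal. In the proofs we take $\sigma=1$.

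We first treat weights that decrease from the first observation on, as they do at the left end of the design when the kernel is symmetric. The argument is a variant of the reflection proof of Lévy's inequality.

LEMMA 3.1. *Suppose $w_1\ge\dots\ge w_n\ge w_{n+1}=0$ and put $\mu_j=w_j-w_{j+1}$. Then $|\sum w_i(Y_i^*-\theta_i)|$ is stochastically no larger than $\sigma\sum\mu_jK(j)$.*

PROOF. Take $\varepsilon_i=B(i)-B(i-1)$ and let $M_j=\theta_1+\dots+\theta_j$. Interpolated linearly, $M$ is convex. Let $G_B$ be the GCM of the points $(j,B(j)+M_j)$, $0\le j\le n$. Summation by parts gives

$$\sum w_i(Y_i^*-\theta_i)=F(B):=\sum\mu_j[G_B(j)-M_j].$$

Put $J(B)=\sum\mu_jK(j)$. The function $M-K$ is convex and lies below the points. Hence

$$-J(B)\le F(B)\le\sum\mu_jB(j). \tag{3.1}$$

Let $C_s$ be the least nondecreasing concave function on $[0,\infty)$ that majorizes $B$ on $[0,s]$, and let $\Lambda(s)=\sum\mu_jC_s(j)$. This process is adapted and starts at $0$. It is continuous, because $0\le C_{s'}-C_s\le\max_{s\le u\le s'}[B(u)-B(s)]$ for $s<s'$.

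Fix $t>0$ and let $\tau$ be the first time at which $\Lambda=t$. Define $\tilde B=-B$ up to time $\tau$ and $\tilde B=B-2B(\tau)$ afterwards. Then $\tilde B$ is a Brownian motion.

Suppose $F(B)>t$. By (3.1), $\Lambda(n)>t$, so $\tau<n$. We have $\tilde B\ge B-2C_\tau$ everywhere, and $-2C_\tau$ is convex. Hence $G_{\tilde B}\ge G_B-2C_\tau$, and so

$$F(\tilde B)\ge F(B)-2t>-t .$$

The least concave majorant of $-\tilde B$ is nondecreasing and majorizes $B$ on $[0,\tau]$. It is therefore at least $C_\tau$, so $J(\tilde B)\ge t$. We conclude that

$$P\{F>t\}\le P\{F>-t,\ J\ge t\}.$$

By (3.1), $P\{F<-t\}=P\{F<-t,\ J\ge t\}$. Adding gives $P\{|F|>t\}\le P\{J\ge t\}$ for all $t>0$, which proves the lemma. □

The next lemma describes the effect of the observations to the left of a window.

LEMMA 3.2. *The variable $X=e_I-e_I^\circ$ is nonnegative, is an $N^{1/2}$-Lipschitz function of the errors, and satisfies $\operatorname{Cov}(X,e_I^\circ)\le0$.*

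PROOF. Nonnegativity follows from (c). Let $1_I$ be the indicator vector of $I$. Then $\nabla X=(P-P^\circ)1_I$. By the refinement in (c), $P^\circ-P$ is an orthogonal projection, so $\|\nabla X\|\le N^{1/2}$.

At every point of differentiability, $\nabla e_I^\circ=P^\circ1_I$ belongs to the cone

$$\mathcal C=\{u:\ u_i=0\text{ for }i\le a,\quad u_{a+1}\ge\dots\ge u_n\ge0\}.$$

By Theorem 2.1(i), it suffices to show that $\langle\nabla X,u\rangle\le0$ for every $u\in\mathcal C$. Equivalently, we must show that

$$\sum_{i=a+1}^j(P^\circ1_I-P1_I)_i\ge0,\qquad a<j\le n. \tag{3.2}$$

Let $A$ be a block of $P$ such that $A'=A\cap(a,n]$ is nonempty. On $A'$ the vector $P1_I$ is the constant $|A\cap I|/|A|$. The set $A'$ is a union of blocks of $P^\circ$, so on $A'$ the vector $P^\circ1_I$ is nonincreasing with average $|A\cap I|/|A'|$. This average is at least the constant. Hence the sum of $P^\circ1_I-P1_I$ over any initial segment of $A'$ is nonnegative. Summing over blocks gives (3.2). □

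We can now prove the main result.

THEOREM 3.3. *Let the errors be normal and let $k$ be a uniform density. For every $n$, design, bandwidth, point $x$ with a nonempty window, and nondecreasing $m$,*

$$P\{Z>t\}\le H(t),\qquad P\{Z<-t\}\le H(t),\qquad t\ge0, \tag{3.3}$$

$$|EZ|\le\kappa=1.0638\ldots, \tag{3.4}$$

$$EZ^2\le3/2, \tag{3.5}$$

$$E[m_n(x)-m(x)]^2\le\lambda\,E[\hat m_n(x)-m(x)]^2, \tag{3.6}$$

*where*

$$\lambda=\frac54+\Big(\frac1{16}+\frac{32}{9\pi}\Big)^{1/2}=2.3428\ldots .$$

PROOF. Let $I$ be the window, so that $Z=e_I/N^{1/2}$. Write $Z=Z^\circ+V$, where $Z^\circ=e_I^\circ/N^{1/2}$ and $V\ge0$. Apply (3.1) and Lemma 3.1 to the observations with $i>a$. They show that $-Z^\circ$ is bounded above by a copy of $K(1)$, and that

$$E(Z^\circ)^2\le EK(1)^2=3/2. \tag{3.7}$$

Since $Z\ge Z^\circ$, we get $P\{Z<-t\}\le H(t)$ and $EZ\ge-\kappa$.

The map $(y_1,\dots,y_n)\mapsto(-y_n,\dots,-y_1)$ preserves the model and commutes with isotonic regression. It changes the sign of $Z$, with $I$ replaced by its mirror image. This completes the proof of (3.3) and (3.4). It also allows us to assume $EZ\le0$ in proving (3.5).

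If $(EZ)^2\le1/2$, then (3.5) follows from (2.2). Otherwise $EZ<-2^{-1/2}$. Put $\nu=EV\ge0$, so that $EZ^\circ=EZ-\nu$. By Lemmas 3.2 and 2.2,

$$\begin{aligned}EZ^2-E(Z^\circ)^2&=2\operatorname{Cov}(V,Z^\circ)+2\nu\,EZ^\circ+\operatorname{Var}V+\nu^2\\&\le2\nu(EZ-\nu)+\sqrt2\,\nu+\nu^2\\&=\nu\,(2EZ+\sqrt2)-\nu^2\le0 .\end{aligned}$$

Now (3.5) follows from (3.7).

Finally let $\beta=[\bar m_n(x)-m(x)]/v_n^{1/2}$. The two mean squared errors in (3.6) are $v_nE(Z+\beta)^2$ and $v_n(1+\beta^2)$. By (3.4) and (3.5),

$$E(Z+\beta)^2\le\tfrac32+2\kappa|\beta|+\beta^2\le\lambda(1+\beta^2), \tag{3.8}$$

because $\lambda$ is the larger eigenvalue of $\begin{pmatrix}3/2&\kappa\\ \kappa&1\end{pmatrix}$. □

To show that the constants cannot be improved, we place the window at the start of a plateau.

LEMMA 3.4. *Consider a sequence of problems in which $\theta_i=c$ for all $i>a$, $N\to\infty$ and $(n-a)/N\to\infty$. Suppose that for every $L>0$,*

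$$\#\{i\le a:\theta_i>c-LN^{-1/2}\}=o(N). \tag{3.9}$$

*Then $e_I/(\sigma N^{1/2})$ converges to $-K(1)$ in distribution, together with its first two moments.*

PROOF. Take $c=0$. By scaling, $e_I^\circ/N^{1/2}$ is distributed as the value at $1$ of the GCM of $B$ restricted to the grid $\{0,1/N,\dots,(n-a)/N\}$. This value is at least $-K(1)$. Moreover, $-K(1)$ is the infimum of the heights at $1$ of the chords of $B$, and every chord is a limit of chords with ends in the grid. So the value converges almost surely to $-K(1)$.

It remains to show that $X=e_I-e_I^\circ$ is $o_P(N^{1/2})$. Let $S$ be the partial sums of $Y$, and let $G$ and $G^\circ$ be their GCMs on $[0,n]$ and $[a,n]$. Since $G\le G^\circ$ and $G^\circ(a)=S_a$, we have $X\le S_a-G(a)$. Comparing $G$ with a line of slope $-\delta<0$ gives

$$S_a-G(a)\le\max_{0\le j\le a}\sum_{i=j+1}^a(Y_i+\delta)+\max_{a\le j\le n}\sum_{i=a+1}^j(-Y_i-\delta).$$

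For $i\le a$ we have $Y_i+\delta\le\varepsilon_i-\delta+2\delta\,1\{\theta_i>-2\delta\}$. Also $E\sup_s[B(s)-\delta s]=1/(2\delta)$. Therefore

$$EX\le\delta^{-1}+2\delta\,\#\{i\le a:\theta_i>-2\delta\}.$$

Taking $\delta=LN^{-1/2}$ and using (3.9) gives $\limsup EX/N^{1/2}\le1/L$ for every $L$. This proves convergence in distribution. The moments converge by (3.3). □

THEOREM 3.5. *Let the errors be normal, let $k$ be uniform on $[-1/2,1/2]$, and let $x_i=i/n$ and $m(x)=\min(x,1/2)$. Suppose $b\to0$ and $nb^3\to\infty$. For each $\gamma\ge0$ there are points $x\to1/2$ along which $Z$ converges to $-K(1)$ in distribution, together with its first two moments, and*

$$[\bar m_n(x)-m(x)]/v_n^{1/2}\to-\gamma .$$

*Consequently none of the bounds (3.3)–(3.6) can be improved.*

PROOF. A window contains $N\sim nb$ points, and $n=o(N^{3/2})$. Choose $x$ so that the window contains

$$N'=\lfloor(2\gamma n^{3/2}b^{1/2})^{1/2}\rfloor$$

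observation points to the left of $1/2$, and so that it includes the first observation point not to the left of $1/2$. Then $N'=o(N)$, so $m(x)=1/2$ for large $n$. Also

$$\sum_{i\in I}(1/2-\theta_i)=(N')^2/(2n)+O(N'/n)=[\gamma+o(1)]N^{1/2},$$

which gives the last limit in the statement.

Split $I$ into its first $N'$ indices and the rest. By (3.5), the first part contributes $o(N^{1/2})$ to $e_I$ in $L^2$. Lemma 3.4 applies to the second part, because the count in (3.9) is $O(1+nN^{-1/2})=o(N)$. This proves the convergence of $Z$.

Taking $\gamma=(\lambda-3/2)/\kappa$ makes both inequalities in (3.8) equalities in the limit. The mirror image of the example deals with the upper tail in (3.3). □

REMARK 3.6. We have $H(1.645)=0.169$ to three places. Thus a nominal 95% one-sided confidence limit for $\bar m_n(x)$, centered at $m_n(x)$ and based on the normal limit, has worst-case coverage of about 83%. Replacing $1.645$ by $2.20$ restores 95% for all $n$ and all nondecreasing $m$. For a window that begins at the first observation, Lemma 3.1 gives the stronger bound $P\{|Z|>t\}\le H(t)$. We do not know whether this holds for every window.

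**4. Log-concave kernels.** The weights of a log-concave kernel are unimodal, so the sets $I_t=\{i:w_i>t\}$ are intervals. We have

$$m_n(x)-\bar m_n(x)=\int_0^\infty e_{I_t}\,dt,\qquad \sum w_i^2=\int_0^\infty2t\,|I_t|\,dt. \tag{4.1}$$

Define the scale-free quantity

$$\rho(w)=\Big(\int_0^\infty|I_t|^{1/2}\,dt\Big)^2\Big/\sum w_i^2 .$$

THEOREM 4.1. *Let the errors be normal and let $k$ be log-concave. For every design, bandwidth and nondecreasing $m$,*

$$|EZ|\le\kappa\,\rho(w)^{1/2},\qquad EZ^2\le\tfrac32\,\rho(w).$$

PROOF. Apply (3.4) and (3.5) to each $I_t$ in (4.1), and use Minkowski's inequality. □

Log-concavity was introduced by Mukerjee to preserve monotonicity. It also keeps $\rho$ bounded for regular designs. Let $\ell(t)$ be the length of the interval $\{k>t\}$ and put

$$\rho(k)=\Big(\int_0^\infty\ell(t)^{1/2}\,dt\Big)^2\Big/\int k^2 .$$

LEMMA 4.2. *For every log-concave kernel, $\rho(k)\le\pi/2$. Equality holds for the one-sided exponential kernel.*

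PROOF. Rescale so that $\sup k=1$. The function $f(s)=\ell(e^{-s})$ is concave on $(0,\infty)$, being the length of a sublevel set of the convex function $-\log k$. Let $\Gamma_1,\Gamma_2$ be independent with density $(\pi s)^{-1/2}e^{-s}$. By the Cauchy–Schwarz inequality,

$$\Big(\int_0^\infty f(s)^{1/2}e^{-s}\,ds\Big)^2\le\int_0^\infty s^{1/2}e^{-s}\,ds\int_0^\infty f(s)s^{-1/2}e^{-s}\,ds=\frac\pi2\,Ef(\Gamma_1).$$

The average $(\Gamma_1+\Gamma_2)/2$ is exponential with rate $2$. By concavity,

$$Ef(\Gamma_1)\le Ef\Big(\frac{\Gamma_1+\Gamma_2}2\Big)=\int_0^\infty2e^{-2s}f(s)\,ds=\int k^2 .$$

Both inequalities are equalities when $f(s)=s$. □

THEOREM 4.3. *Let the errors be normal and let $k$ be log-concave. Suppose the observation points are an ordered i.i.d. sample from a bounded density $g$ that is continuous and positive at $x$. Suppose $b\to0$ and $nb\to\infty$. Then, with remainders that do not depend on the nondecreasing function $m$,*

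$$|EZ|\le\kappa\,\rho(k)^{1/2}+o_P(1)\le\tfrac43+o_P(1),\qquad EZ^2\le\tfrac32\rho(k)+o_P(1)\le\tfrac{3\pi}4+o_P(1). \tag{4.2}$$

*If $k(u)=e^u1\{u\le0\}$ and $m$ is the indicator of $[x,\infty)$, then $EZ\to-4/3$ in probability and*

$$EZ^2\ge\tfrac{16}9+\tfrac32-\kappa^2-o_P(1)=2.146\ldots-o_P(1).$$

PROOF. Neither $Z$ nor $\rho(w)$ depends on the normalization of the weights, so use $w_i=k[(x-x_i)/b]$. For each $t>0$ the count $|I_t|$ is binomial. The ratio $|I_t|/(nb)$ converges to $g(x)\ell(t)$ in mean over the design, and its mean is at most $\ell(t)\sup g$. The function $\ell$ vanishes beyond $\sup k$ and is $O(\log(1/t))$ as $t\to0$. By dominated convergence, in mean over the design,

$$(nb)^{-1/2}\int|I_t|^{1/2}\,dt\to g(x)^{1/2}\int\ell^{1/2},\qquad (nb)^{-1}\sum w_i^2\to g(x)\int k^2. \tag{4.3}$$

Hence $\rho(w)\to\rho(k)$ in probability. Theorem 4.1 and Lemma 4.2 now give (4.2), since $\kappa(\pi/2)^{1/2}=4/3$.

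In the example, every nonempty $I_t$ begins at the first observation point in $[x,\infty)$. For fixed $t\in(0,1)$ the conditions of Lemma 3.4 hold in probability. Hence

$$Ee_{I_t}/|I_t|^{1/2}\to-\kappa,\qquad \operatorname{Var}(e_{I_t})/|I_t|\to\tfrac32-\kappa^2$$

in probability. Both ratios are bounded, by (3.4) and (2.2). The domination used for (4.3) therefore gives $EZ\to-\kappa\rho(k)^{1/2}=-4/3$.

The gradient of every window sum has nonnegative entries. By Theorem 2.1(i), any two window sums thus have nonnegative covariance, and so $\operatorname{Cov}(e_I,e_J)\ge\operatorname{Var}e_I$ when $I\subset J$. With (4.1) this yields

$$\operatorname{Var}m_n(x)\ge\int_0^\infty2t\operatorname{Var}(e_{I_t})\,dt=\big[\tfrac32-\kappa^2+o_P(1)\big]\sum w_i^2 .$$

Adding the squared bias completes the proof. □

For the Epanechnikov and normal kernels, $\frac32\rho(k)$ equals $1.8$ and $1.966\ldots$, respectively. We do not claim that these two values are sharp.

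REMARK 4.4. Unlike Theorem 3.3, Theorem 4.3 needs some regularity of the design. Any continuous log-concave kernel produces weights $w_i\propto i^{-1/2}$ for a suitable design. Take $m=0$ and $\sigma=1$, and let $S$ be the partial sums of $Y$. The sum of the first $j$ fitted values is at most $S_j$, which has mean $0$. For $j\le n/2$ it is at most $\min(S_j,S_{2j}/2)$, which has mean $-(j/4\pi)^{1/2}$. Summation by parts then gives $(EZ)^2\ge c\log n$ for some $c>0$ and all $n\ge2$.

**5. Nonnormal errors.** We return to i.i.d. errors with mean $0$ and finite variance $\sigma^2$. Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

THEOREM 5.1. *There is a bounded sequence $\delta_N\to0$, depending only on the error distribution, with the following property. For every $n$, nondecreasing $\theta$ and interval $I$ of $N$ indices, the errors can be coupled with i.i.d. $N(0,\sigma^2)$ errors so that the corresponding window errors satisfy*

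$$\|e_I-e_I'\|_2\le\delta_N\,\sigma N^{1/2}. \tag{5.1}$$

*Consequently the constants in (3.3)–(3.6) need only be increased by $o(1)$ as $N\to\infty$, uniformly in $n$, the design and $m$. Theorem 3.5 and the bounds (4.2) remain valid.*

PROOF. Any block averaging $P1_I$ of $1_I$ is a sum of at most three terms $c1_J$. Here $J$ is an interval meeting $I$, and $0\le c\le\min(1,N/|J|)$. For a two-sided sequence $\eta$, let $A(M)$ be the maximum of $|\sum_{i\in J}\eta_i|$ over intervals $J\subset(a-M,a+M]$. By fact (b), adding $\eta$ to the data changes $e_I$ by at most

$$\max_P|\langle P1_I,\eta\rangle|\le3\sum_{r\ge0}2^{-r}A(2^{r+2}N). \tag{5.2}$$

Extend the errors to a two-sided i.i.d. sequence, and take $\eta=\varepsilon-\varepsilon'$ with $\varepsilon'$ normal. If $\varepsilon'$ is independent of $\varepsilon$, Doob's inequality gives $\|A(M)\|_2\le C\sigma M^{1/2}$ with $C$ absolute. So (5.1) holds with a bounded sequence.

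Now fix $\delta>0$. By the central limit theorem and convergence of second moments, for some $p$ a sum of $p$ errors can be coupled with a $N(0,p\sigma^2)$ variable at $L^2$ distance at most $\delta p^{1/2}$. Use this coupling independently on consecutive groups of $p$ indices, and generate the individual normal errors conditionally on their group sums.

The group sums of $\eta$ are independent and centered. By Doob's inequality, complete groups contribute at most $C\delta(M+p)^{1/2}$ to $\|A(M)\|_2$. Incomplete groups contribute at most twice the largest of $O(M)$ identically distributed square-integrable variables. This is $o(M^{1/2})$ in $L^2$. Hence $\|A(M)\|_2\le C'\delta M^{1/2}$ for all large $M$, with $C'$ absolute. Substitution in (5.2) proves (5.1) with $\delta_N\to0$.

The assertions about Theorems 3.3 and 3.5 follow from (5.1) and the uniform continuity of $H$. For (4.2), apply (5.1) to each $I_t$ in the proof of Theorem 4.1. The additional term is a constant multiple of $\int\delta_{|I_t|}|I_t|^{1/2}\,dt$. It is $o_P((nb)^{1/2})$ by the domination used for (4.3). □

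REMARK 5.2. The convergence is not uniform over error distributions, so normality cannot simply be dropped from Theorem 3.3. Let $m=0$ and $I=\{1,\dots,N\}$. Let each error equal $-1$ with probability $p$ and $p/(1-p)$ otherwise. As $p\to0$ with $n$ fixed, a single value $-1$ in position $j$ gives $e_I\to-\min(1,N/j)$. Therefore

$$EZ^2\to N^{-1}\sum_{j=1}^n\min(1,N/j)^2,$$

which is close to $2$ when $N$ and $n/N$ are large.
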